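# Cancelling the log-likelihood ratio: The sharp detection threshold for adaptively planted matchings

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a matching of linear size is planted in $G(n,p)$ independently of the graph, the threshold for detecting it against an Erdős–Rényi graph of the same average density is $p\asymp n^{-1/2}$. We ask what happens if the planter may look at the graph first. For a matching that covers a fraction $c<1$ of the vertices, we show that the threshold drops to $a^*(c)\log n/n$ and is sharp, with an explicit constant $a^*(c)$. Below it, counting vertices of high degree defeats every planting rule. Above it, there is a rule whose log-likelihood ratio is exactly zero with high probability. Equivalently, this is the sharp threshold for coupling $G(n,p)\subset G(n,p+c/n)$ so that the two graphs differ by a matching. For perfect matchings, in contrast, looking at the graph does not help, even in the critical window $p\asymp n^{-1/2}$. The rule combines a degree-tilted monomer-dimer model with a sequential Bayesian correction.

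## 1 Introduction

A planted model superimposes a hidden structure on a random graph, and the detection problem asks whether the structure leaves a trace. In standard formulations, from planted cliques [Jer92] to planted matchings [DWXY23], the structure is drawn independently of the ambient graph. Someone who wants to insert edges unnoticed has no reason to act independently of the graph. This paper determines, for matchings, how much of the detectability is due to that independence.

### 1.1 Adaptively planted matching

Wee and Mao [WM25] plant in $G(n,p)$ a monomer-dimer matching that covers a fraction $c$ of the vertices, for $c$ below an absolute constant. They test against $G(n,q)$ with the same average edge density, so that $q\approx p+c/n$. They show that the critical regime is $p\asymp n^{-1/2}$ and that the signed wedge count is optimal there.

The wedge count works because a matching has no two adjacent edges. However, a planter who sees the graph can restore the missing wedges by slightly favoring vertices of high degree. The cluster expansion of [WM25] contains a term for every tree, so repairing one statistic leaves many others. This suggests the following question.

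> *How sparse can $G(n,p)$ be if a matching, chosen after seeing the graph, is to turn it into $G(n,p+c/n)$?*

Let $I(x)=x\log x-x+1$. For $c\in(0,1)$, let $x>1$ solve $\log x=c(x-1)$, and put $a^*(c)=1/I(x)$. We prove that the sharp threshold is
$$p=a^*(c)\,\frac{\log n}{n}.\tag{1.1}$$

- Below (1.1), a single linear-time test detects every planting rule.
- Above (1.1), some rule has likelihood ratio equal to one outside an event of probability $\mathrm e^{-\Omega(np)}$. No test can detect it, even with knowledge of the rule.
- The condition $c<1$ is essential. For a perfect matching the threshold stays at $n^{-1/2}$, with the same limiting error as under independent planting.

For example, $a^*(1/2)\approx0.526$. Thus half of the vertices can be matched undetectably in a graph that still has isolated vertices. As $c\to1$, we have $a^*(c)\sim\frac12(1-c)^{-2}$.

The constant has a simple meaning. With $d=np$, the largest degrees are near the solution $\Delta(d)>d$ of $d\,I(\Delta/d)=\log n$. Differentiating gives $\Delta'(d)=(x-1)/\log x$ at $x=\Delta/d$. So $p$ exceeds (1.1) precisely when raising the mean degree by $c$ moves the extreme degrees by less than one. Our main theorem says that this is the only obstruction.

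### 1.2 Tilting and sequential correction

The rule has two stages. The first draws most of the matching from a monomer-dimer model whose activities depend on the degrees. The activities are chosen so that, given the rest of the output, each pair is an edge with probability slightly less than $q$. The second stage visits the pairs in order and supplies the missing probability exactly, using vertices that are still unmatched.

The difficulty is feedback. Each correction changes the posterior law of the hidden matching, and hence the corrections needed later. We arrange for the deficits to grow geometrically along the order of the pairs, so that the current deficit always dominates the effect of earlier corrections. First-order estimates of monomer probabilities then suffice. No series has to converge, which is why all $c<1$ are covered.

### 1.3 Related work

**Detection of planted matchings.** For perfect matchings, the threshold $n^{-1/2}$ is implicit in Janson [Jan94a] and is proved directly by Addario-Berry, Angel, Lugosi, Rácz and Schramm [AAL+26], who also treat spanning trees. Villani and Yang [VY26] find the same average degree $\sqrt n$ for hypergraphs. These papers and [WM25] all plant independently. We know of no earlier undetectable planting of a linear-size matching with $p=o(n^{-1/2})$.

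**Couplings of random graphs.** In the usual sprinkling coupling of $G(n,p)$ and $G(n,p+c/n)$, a positive fraction of the vertices receive at least two new edges. Isaev, McKay, Southwell and Zhukovskii [IMSZ23] study sprinkling for random regular graphs, including by a perfect matching. The degree fluctuations that cause our threshold are absent there. Exposing edges one at a time while controlling conditional probabilities is a standard way to build couplings [GIM19, Rio22].

**Adversaries and steganography.** In semi-random models [FK01, EH25], an adversary edits the graph after the structure is planted. Here the adversary chooses the structure and can do nothing else. Our notion of undetectability is close to Cachin's steganographic security [Cac98], whose relation to couplings is developed in [SSK+23].

**Borrowed techniques.** Lemma B.2 is a perturbed form of the Heilmann–Lieb recursion [HL72], analyzed by the logarithmic contraction of Bayati, Gamarnik, Katz, Nair and Tetali [BGK+07]. Dividing a target probability by the probability that both endpoints are free is a device from online contention resolution [EFGT20], where it fixes marginals. We apply it conditionally on the observed past in order to fix the whole law.

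### 1.4 Notation

Graphs have vertex set $[n]$ and are identified with their edge sets. We write $H+e$ and $H-e$ for adding and removing a pair, and $H_e$ for its indicator. The set of vertices covered by a matching $M$ is $V(M)$. The number of vertices of degree at least $j$ in $A$ is $N_j(A)$. Throughout, $d=np$, $c_n=n(q-p)$, and $\Phi$ is the standard normal distribution function.

## 2 Main results for detecting an adaptively planted matching

### 2.1 Problem formulation

It costs nothing to allow planted graphs of any fixed maximum degree $k$. Matchings are the case $k=1$.

**Definition 2.1 (Adaptive planting).** A *planting rule of degree $k$* is a Markov kernel that assigns to each graph $H$ a random graph $\Gamma$ of maximum degree at most $k$. Its planted distribution $\mathcal P$ is the law of $A=H\cup\Gamma$ when $H\sim G(n,p)$. Let $\mathfrak P_k$ be the set of these distributions.

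**Problem 2.2 (Detection).** Given $A$, test $A\sim\mathcal Q:=G(n,q)$ against $A\sim\mathcal P$, where $\mathcal P\in\mathfrak P_k$. The error of a test $\varphi$ is $\operatorname{err}(\varphi,\mathcal P)=\mathcal P[\varphi=0]+\mathcal Q[\varphi=1]$.

**Assumption 2.3.** As $n\to\infty$, we have $p\to0$, $c_n\to c\in(0,\infty)$, and $d/\log n\to a\in[0,\infty]$.

This is the regime of equal average edge density for about $cn/2$ planted edges. Edge counts fluctuate by $o(n)$, so an undetectable rule must really add $(c/2+o_{\mathbb P}(1))n$ new edges.

For $0<a<\infty$, let $x_a>1$ solve $aI(x_a)=1$, and define
$$c^*(a)=\frac{\log x_a}{x_a-1},\qquad c^*(0)=0,\qquad c^*(\infty)=1.$$
This increasing function is the inverse of $a^*$.

### 2.2 The high-degree count and the sharp threshold

For an integer $j$, put
$$n_0=n\,\mathbb P[\mathrm{Bin}(n-1,p)\ge j],\qquad n_1=n\,\mathbb P[\mathrm{Bin}(n-1,q)\ge j+k].$$
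The following test declares planting when there are too *few* vertices of high degree:
$$\varphi_j(A)=\mathbf 1\{N_{j+k}(A)\le (n_0+n_1)/2\}.$$

**Theorem 2.4.** Under Assumption 2.3, let $a<\infty$ and $c>k\,c^*(a)$. Then for a suitable $j=j_n$,
$$\sup_{\mathcal P\in\mathfrak P_k}\operatorname{err}(\varphi_j,\mathcal P)\longrightarrow0.$$

The proof is in Appendix A. Our main result is the converse, proved in Appendix C.

**Theorem 2.5.** Under Assumption 2.3, let $c<c^*(a)$. There is $\delta>0$ such that, for all large $n$, some $\mathcal P\in\mathfrak P_1$ satisfies
$$\log\frac{\mathrm d\mathcal P}{\mathrm d\mathcal Q}(A)=0$$
with probability at least $1-\mathrm e^{-\delta np}$, under both $\mathcal P$ and $\mathcal Q$. In particular, $\mathsf{TV}(\mathcal P,\mathcal Q)\le \mathrm e^{-\delta np}$.

Together, the two theorems determine how evenly one can sprinkle.

**Corollary 2.6.** Under Assumption 2.3, consider couplings of $H\sim G(n,p)$ and $G\sim G(n,q)$.

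1. If $c<k\,c^*(a)$, there is a coupling in which, with probability $1-o(1)$, $H\subset G$ and $G\setminus H$ is a union of $k$ matchings.
2. If $c>k\,c^*(a)$, then in every coupling, the probability that $H\subset G$ and $G\setminus H$ has maximum degree at most $k$ is $o(1)$.

The marginal law of the matching can also be prescribed.

**Corollary 2.7.** Let $p\to0$ and $d/\log n\to a$. Let $\Gamma$ be a random matching whose law is invariant under relabeling, with $2|\Gamma|/n\to c\in(0,c^*(a))$ in probability. There are a coupling of $\Gamma$ with $H\sim G(n,p)$ and a sequence $q=p+(c+o(1))/n$ such that the law of $H\cup\Gamma$ is within total variation $o(1)$ of $G(n,q)$.

This applies to the monomer-dimer measure on $K_n$ with activity $1/(\zeta n)$, where $\zeta=(1-c)^2/c$. Its mean size is $(c/2+o(1))n$ by [WM25, Lemma 2.4]. The variance of its size is at most the mean because the matching polynomial is real-rooted [HL72]. So one can keep both ingredients of the Wee–Mao model and drop only their independence, and the threshold moves from $n^{-1/2}$ to (1.1). Both corollaries are proved in Appendix D.

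### 2.3 Planted perfect matching

The scale $n^{-1/2}$ returns as the matching becomes perfect. The next result gives a lower bound on how many vertices must be left unmatched.

**Theorem 2.8.** Let $k=1$, $\log n\ll d\ll\sqrt n$ and $c_n\to1$. If, for a fixed $\varepsilon\in(0,1)$,
$$1-c_n\le(1-\varepsilon)\sqrt{\frac{\log(n/d^2)}{2d}},$$
then the conclusion of Theorem 2.4 holds.

For the critical window, define
$$\mathsf V(A)=\sum_v\big(\deg_Av-2|A|/n\big)^2,\qquad \varphi'(A)=\mathbf 1\{\mathsf V(A)\le n(n-1)q(1-q)-n/2\}.$$

**Theorem 2.9.** Let $n$ be even, $p\sqrt n\to\theta\in(0,\infty)$, and $q=p+\frac{1-p}{n-1}$. Consider any rules of degree one for which $\Gamma\setminus H$ covers all but at most $n^{2/3}$ vertices with probability $1-o(1)$. Then
$$\operatorname{err}(\varphi',\mathcal P)\longrightarrow2\Phi\Big(-\frac1{2\sqrt2\,\theta}\Big).$$

An independent uniform perfect matching is such a rule, since it shares $O_{\mathbb P}(\sqrt n)$ edges with $H$. By [WM25, Theorem 2.14], the optimal error against that rule has the same limit. Hence independent planting is asymptotically optimal in this class. Theorems 2.8 and 2.9 are proved in Appendix E.

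## 3 The planting rule

In this section and in Appendices B and C, we work under the hypotheses of Theorem 2.5. In particular $a>0$, so $d\to\infty$.

### 3.1 Parameters

Since $c<c^*(a)$, we can fix $1<X_0<X<2X_0$ with
$$aI(X_0)>1,\qquad \int_0^c \mathrm e^{t(X-1)}\,\mathrm dt<1.\tag{3.1}$$
Indeed, the second condition is equivalent to $c<\log X/(X-1)$. For $b\in[c/2,c]$ and $x\in[0,X]$, define
$$f(x)=\int_0^b\mathrm e^{t(x-1)}\,\mathrm dt,\quad \psi=\frac f{1-f},\quad g=\frac{x\psi}{1+x\psi},\quad \rho=\frac{\psi}{b(1+x\psi)},\quad\omega=\frac{1+\rho}2.\tag{3.2}$$
By (3.1), these are smooth in $(b,x)$ slightly beyond $x=X$, and $\psi$ and $\omega$ are positive. Using a fixed smooth cutoff, extend $\log\psi$ and $\log\omega$ from $[0,X]$ to $[0,\infty)$ so that they vanish on $[X+1,\infty)$. Their $C^2$ norms are bounded uniformly in $b$. Put
$$\pi_0=\tfrac12\big(1+X\sup\nolimits_{b,x}\psi\big)^{-2}.$$

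Let $\beta\in(0,1/2)$ be a small constant, to be fixed in Appendix C.1. Choose an integer $L>2\mathrm e/\beta$ with
$$a\beta\log\frac{\beta L}{2\mathrm e}>1.\tag{3.3}$$
Give the pair $uv$ the *class* $\ell(uv)\in\{1,\dots,L\}$ congruent to $u+v$ modulo $L$. The number of pairs of a given class at a given vertex is within $2$ of $n/L$. Define
$$s_\ell=s_*\beta^{L-\ell},\qquad b=c-\frac1L\sum_{\ell=1}^Ls_\ell,\qquad \kappa_e=\frac{c-s_{\ell(e)}}b.$$
Here $s_*\in(0,1]$ is a constant small enough that $b\ge c/2$ and $\frac12\le\kappa_e\le X/X_0$ for all $e$. Note that $\sum_{w\ne v}\kappa_{vw}=n+O(L)$ for every $v$. The first stage will leave a deficit of about $s_\ell/n$ on each pair of class $\ell$.

**Convention.** In Appendices B and C, constants in $O(\cdot)$ depend only on $c$ and $a$, and *not* on $\beta$, $L$ or $s_*$. The $o(\cdot)$ terms, and how large $n$ must be, may depend on all of these. All estimates are uniform over graphs, vertices and pairs.

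### 3.2 The tilted monomer-dimer model

For a graph $H$, define two normalized degrees and an activity:
$$x_v(H)=\frac1d\sum_{w:\,vw\in H}\kappa_{vw},\qquad y_v(H)=\frac1d\sum_{w:\,vw\in H}\kappa_{vw}\,\omega(x_w(H)),$$
$$\lambda_{uv}(H)=\frac{\kappa_{uv}}{bn}\,\psi(y_u(H))\,\psi(y_v(H)).$$
Given $H\sim G(n,p)$, the first stage draws a matching $M$ that shares no edge with $H$, with probability
$$K(H,M)=\frac1{Z(H)}\prod_{e\in M}\lambda_e(H),$$
where $Z(H)$ is the normalizing constant.

### 3.3 The sequential correction

List the pairs as $e_1,e_2,\dots$ in nondecreasing order of class. At step $i$ we decide whether to add $e_i$. Let $R_i$ be the set of pairs added before step $i$, let $A^i=H\cup M\cup R_i$, and let $A$ be the final graph. The graphs $A^i$ and $A$ agree on $e_1,\dots,e_{i-1}$. Let $\mathcal F_i$ be the $\sigma$-field generated by these $i-1$ indicators.

Call $e_i$ *available* if $e_i\notin H$ and neither endpoint is covered by $M\cup R_i$. If $e_i$ is available, add it with probability $r_i$, using fresh randomness. Here $r_i$ is the point of the interval $[0,\,2s_{\ell(e_i)}/(\pi_0n)]$ closest to
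$$\frac{q-\mathbb P[e_i\in A^i\mid\mathcal F_i]}{\mathbb P[e_i\text{ is available}\mid\mathcal F_i]}.\tag{3.4}$$
The probabilities in (3.4) involve only $r_1,\dots,r_{i-1}$, so this is a valid recursion. The denominator is positive because $M=R_i=\emptyset$ has positive probability for every $H$. Each $r_i$ is a deterministic function of $A_{e_1},\dots,A_{e_{i-1}}$.

The planted graph $\Gamma$ consists of $M$ and the added pairs. It is always a matching, and it shares no edge with $H$.

## 4 Leading terms of the likelihood ratio

This section explains the choices in (3.2). Only Lemma 4.1 is used in the proofs.

First consider one vertex. We must turn a $\mathrm{Poi}(d)$ degree into a $\mathrm{Poi}(d+b)$ degree by adding zero or one. A vertex of degree $j=xd$ must then be matched with probability
$$\frac{\mathbb P[\mathrm{Poi}(d)\le j]-\mathbb P[\mathrm{Poi}(d+b)\le j]}{\mathbb P[\mathrm{Poi}(d)=j]}=\int_0^b\mathrm e^{-t}(1+t/d)^j\,\mathrm dt\approx f(x).$$
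Condition (3.1) says that this is less than one for every degree that is likely to occur. The weight $\psi$ is the corresponding odds. To an observer of the output, the same vertex is matched with probability about $g(x)$.

Next consider one pair $uv$ whose endpoints have normalized degrees $x$ and $x'$, and take $\kappa\equiv1$. Given all other pairs, $uv$ is present after the first stage with probability $p+\gamma/n$, where $\gamma$ has three parts. The pair may be planted, which contributes $b\rho(x)\rho(x')$. It may also be an ambient edge, which alters the activities at $u$ and at $v$. Under independent planting only the first kind of term is present. It decreases with the degrees, and this is what the signed wedge count detects. Under (3.2), the dependence on the degrees cancels.

**Lemma 4.1.** We have $f(1)=g(1)=b$ and $\rho(1)=\omega(1)=1$. For all $x,x'\in[0,X]$,
$$\frac{\psi'(x)}{\psi(x)}\big(g(x)-f(x)\big)\omega(x')+\frac{\psi'(x')}{\psi(x')}\big(g(x')-f(x')\big)\omega(x)+b\rho(x)\rho(x')=b.$$

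*Proof.* The values at $1$ are immediate. From (3.2),
$$\frac{1+x\psi}{1+\psi}=1+(x-1)f=\mathrm e^{b(x-1)}.$$
Taking logarithmic derivatives gives $(\psi'/\psi)(g-f)=b(1-\rho)$. The first two terms in the lemma therefore sum to $b(1-\rho(x)\rho(x'))$. ∎

With $\omega\equiv1$, an error $b(1-\rho(x))(1-\rho(x'))$ would remain on pairs whose endpoints both have unusual degree. This is why the activities use $y_v$ rather than $x_v$.

## 5 Concluding remarks and future directions

For a matching that misses a positive fraction of the vertices, the threshold $n^{-1/2}$ comes from independence. The matching constraint itself becomes visible only at $p\asymp\log n/n$, and there only through the upper tail of the degrees.

Three questions remain open. First, we do not treat the boundary case $c=c^*(a)$. Second, we conjecture that Theorem 2.8 is sharp, so that for $\log n\ll d\ll\sqrt n$ the least number of unmatched vertices is asymptotic to $n\sqrt{\log(n/d^2)/(2d)}$. Our construction shows only that $o(n)$ suffice. Third, our tests are efficient and the first stage can be sampled approximately in polynomial time [JS89], but we have not shown that (3.4) can be approximated efficiently.

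## References

- [AAL+26] L. Addario-Berry, O. Angel, G. Lugosi, M. Z. Rácz, T. Schramm. The statistical threshold for planted matchings and spanning trees. arXiv:2602.07669.
- [BGK+07] M. Bayati, D. Gamarnik, D. Katz, C. Nair, P. Tetali. Simple deterministic approximation algorithms for counting matchings. STOC 2007.
- [Cac98] C. Cachin. An information-theoretic model for steganography. Information Hiding 1998.
- [DWXY23] J. Ding, Y. Wu, J. Xu, D. Yang. The planted matching problem: sharp threshold and infinite-order phase transition. *Probab. Theory Related Fields* 187, 2023.
- [EFGT20] T. Ezra, M. Feldman, N. Gravin, Z. G. Tang. Online stochastic max-weight matching: prophet inequality for vertex and edge arrival models. EC 2020.
- [EH25] D. Elimelech, W. Huleihel. Robust detection of planted subgraphs in semi-random models. arXiv:2508.02158.
- [FK01] U. Feige, J. Kilian. Heuristics for semirandom graph problems. *J. Comput. System Sci.* 63, 2001.
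- [GIM19] P. Gao, M. Isaev, B. McKay. Sandwiching random regular graphs between binomial random graphs. arXiv:1906.02886.
- [HL72] O. Heilmann, E. Lieb. Theory of monomer-dimer systems. *Comm. Math. Phys.* 25, 1972.
- [IMSZ23] M. Isaev, B. McKay, A. Southwell, M. Zhukovskii. Sprinkling with random regular graphs. arXiv:2309.00190.
- [Jan94a] S. Janson. The numbers of spanning trees, Hamilton cycles and perfect matchings in a random graph. *Combin. Probab. Comput.* 3, 1994.
- [Jan94b] S. Janson. *Orthogonal decompositions and functional limit theorems for random graph statistics.* Mem. Amer. Math. Soc., 1994.
- [Jer92] M. Jerrum. Large cliques elude the Metropolis process. *Random Structures Algorithms* 3, 1992.
- [JS89] M. Jerrum, A. Sinclair. Approximating the permanent. *SIAM J. Comput.* 18, 1989.
- [Rio22] O. Riordan. Random cliques in random graphs and sharp thresholds for $F$-factors. *Random Structures Algorithms* 61, 2022.
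- [SSK+23] C. Schroeder de Witt, S. Sokota, J. Z. Kolter, J. Foerster, M. Strohmeier. Perfectly secure steganography using minimum entropy coupling. ICLR 2023.
- [VY26] L. Villani, D. Yang. Planted matchings in random hypergraphs. arXiv:2612.05323.
- [WM25] T. L. H. Wee, C. Mao. Cluster expansion of the log-likelihood ratio: Optimal detection of planted matchings. arXiv:2512.14567.

## A Analysis of the high-degree count

**Lemma A.1.** If $n_1>n_0$, then for all $\mathcal P\in\mathfrak P_k$,
$$\operatorname{err}(\varphi_j,\mathcal P)\le\frac{8(n_0+n_1)}{(n_1-n_0)^2}.$$
In particular, if $n_1\ge(1+\eta)n_0$ with $0<\eta\le1$, the error is at most $24/(\eta^2n_0)$.

*Proof.* In an Erdős–Rényi graph, expand $\mathbf 1\{\deg v\ge j\}$ in the orthonormal basis of products of standardized edge indicators. Only pairs containing $v$ appear, so each nonconstant basis element occurs for at most two vertices. By Cauchy–Schwarz,
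$$\operatorname{Var}N_j\le2\sum_v\operatorname{Var}\mathbf 1\{\deg v\ge j\}\le2\,\mathbb EN_j.$$
Under any rule, $N_{j+k}(A)\le N_j(H)$, and $N_j(H)$ has mean $n_0$. Under $\mathcal Q$, $N_{j+k}(A)$ has mean $n_1$. Apply Chebyshev's inequality to both. ∎

**Lemma A.2.** Let $1\ll d\ll\sqrt n$ and $0<c_n=O(1)$. Let $j=yd$ be an integer with $1<y=O(1)$, and put $h(y)=c_n(y-1)-k\log y$. Then
$$\mathbb P[\mathrm{Bin}(n-1,p)=j]=\Theta\big(d^{-1/2}\mathrm e^{-dI(y)}\big).$$
If $h(y)>0$, then $n_1\ge n_0\exp(h(y)-O(1/d))$.

*Proof.* Write $w_p(i)=\mathbb P[\mathrm{Bin}(n-1,p)=i]$. We have $w_p(j)=\mathrm e^{-d+O(d^2/n)}d^j/j!$, so Stirling's formula gives the first claim. For $j\le i\le3j$,
$$\frac{w_q(i+k)}{w_p(i)}=\Big(\frac qp\Big)^i\Big(\frac{1-q}{1-p}\Big)^{n-1-i}\prod_{m=1}^k\frac{(n-i-m)q}{(i+m)(1-q)}=\exp\big(h(i/d)+O(1/d)\big),$$
where we used $p\le1/d$. Since $h$ is convex with $h(1)=0<h(y)$, we have $h(i/d)\ge h(y)$. Moreover, $w_p(i+1)\le\frac23w_p(i)$ for $i\ge2d$. The terms $i>3j$ therefore make up only a fraction $\mathrm e^{-\Omega(d)}$ of $n_0$. Summing over $j\le i\le3j$ proves the second claim. ∎

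*Proof of Theorem 2.4.* Let $j_n$ minimize the worst-case error. It suffices to exhibit a good $j$ along subsequences on which $d$ converges in $[0,\infty]$.

Suppose $d\to\infty$. Since $c>kc^*(a)$, there is $y>1$ with $aI(y)<1$ and $c(y-1)>k\log y$. Take $j=\lceil yd\rceil$. Lemma A.2 gives $n_0\ge n^{1-aI(y)-o(1)}\to\infty$ and $n_1\ge(1+\eta)n_0$ for a constant $\eta>0$. Lemma A.1 now applies.

Suppose $d\to d_0<\infty$. For fixed $j$,
$$\lim \frac{n_0}n\le \frac{d_0^j}{j!},\qquad \lim \frac{n_1}n\ge \mathrm e^{-d_0-c}\frac{(d_0+c)^{j+k}}{(j+k)!}.$$
The second bound exceeds the first when $j$ is large. Lemma A.1 then gives error $O(1/n)$. ∎

## B Estimates for the tilted monomer-dimer model

### B.1 Tame graphs

Let $\xi=d^{-1/4}$. A vertex $w$ is *atypical* in a graph $T$ if $|x_w(T)-1|>\xi$. Call $T$ *tame* if:

- **(T1)** every degree is at most $X_0d$;
- **(T2)** every vertex lies in at most $\beta d$ edges of each class;
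- **(T3)** at most $\xi n$ vertices are atypical, and every vertex has at most $\xi d$ atypical neighbors.

**Lemma B.1.** For some constant $\delta>0$, the graph $H\sim G(n,p)$ is tame with probability at least $1-\mathrm e^{-2\delta d}$.

*Proof.* By the Chernoff bound, (T1) fails with probability at most $n\mathrm e^{-dI(X_0)}$, and (T2) fails with probability at most $nL(2\mathrm e/(\beta L))^{\beta d}$. Since $\log n=(1/a+o(1))d$, both are exponentially small in $d$ by (3.1) and (3.3).

For (T3), fix $v$ and condition on its neighborhood, assumed to have size at most $X_0d$. Let $S$ be a subset of the neighborhood. Apart from at most $2|S|$ contributed by edges at $v$, the quantity $d\sum_{w\in S}x_w(H)$ is a sum of independent variables in $[0,4]$, with mean $|S|d(1+O(L/n))$. By the Chernoff bound, the probability that all vertices of $S$ are atypical in the same direction is at most $2\exp(-\Omega(\xi^2|S|d))$.

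If $v$ has more than $\xi d$ atypical neighbors, this event occurs for some $S$ with $|S|\ge\xi d/2$. A union bound over $v$ and $S$ gives
$$2n\cdot2^{X_0d}\exp(-\Omega(d^{5/4}))\le \mathrm e^{-d}.$$
The same estimate without conditioning, summed over all $S\subset[n]$ with $|S|\ge\xi n/2$, bounds the probability of more than $\xi n$ atypical vertices by $2^{n+1}\exp(-\Omega(nd^{1/4}))\le \mathrm e^{-d}$. ∎

When a tame graph $T$ is fixed, we write $x_v=x_v(T)$. By (T1), $x_v\in[0,X]$. We say that $H$ is *near* $T$ if $H\triangle T$ has maximum degree at most $3$. For such $H$ and for $\phi\in\{f,\rho,\omega\}$, properties (T1) and (T3) give
$$\frac1d\sum_{w:\,vw\in H}\kappa_{vw}\phi(x_w)=x_v\phi(1)+o(1),\qquad\frac1n\sum_{w\ne v}\kappa_{vw}\phi(x_w)=\phi(1)+o(1).\tag{B.1}$$
Since $\omega(1)=1$, it follows that
$$x_v(H)=x_v+o(1),\qquad y_v(H)=x_v+o(1),\qquad \lambda_{vw}(H)=(1+o(1))\frac{\kappa_{vw}\psi(x_v)\psi(x_w)}{bn}.\tag{B.2}$$

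### B.2 Stability of the monomer recursion

The next lemma does not require the weights to have product form. This will allow us to apply it to the posterior.

**Lemma B.2.** Let $S$ be a random subset of $[n]$ with $\mathbb P[S=\emptyset]>0$, and let $F(U)=\mathbb P[S\cap U=\emptyset]$. Suppose that for all $U$ and all $v\notin U$,
$$F(U)=F(U+v)+\sum_{w\notin U+v}\alpha^U_{vw}F(U+v+w),\qquad\alpha^U_{vw}\ge0.\tag{B.3}$$
Suppose that numbers $\alpha_{vw}\in[0,\tau]$ and $m_v\in(0,1]$ satisfy, for all such $U$ and $v$,
$$\sum_{w\neq v}\alpha_{vw}\le\Lambda,\qquad\sum_{w\notin U+v}|\alpha^U_{vw}-\alpha_{vw}|\le\eta,\qquad\Big|\frac1{m_v}-1-\sum_{w\ne v}\alpha_{vw}m_w\Big|\le\eta.$$
Put $E=2(1+\Lambda)\eta+(1+\Lambda)^2\tau$. Then for all $u\ne v$,
$$|F(\{v\})-m_v|\le E,\qquad |F(\{u,v\})-m_um_v|\le2E.$$

*Proof.* Put $\pi_v^U=F(U+v)/F(U)\in(0,1]$. Then (B.3) reads
$$1/\pi_v^U=1+\sum_{w\notin U+v}\alpha^U_{vw}\pi_w^{U+v}.$$
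Let $E_j$ be the maximum of $|\log(\pi_v^U/m_v)|$ over $|U|\le j$ and $v\notin U$. This sequence is bounded, since it is constant for $j\ge n$. For $|U|\le j$, set
$$\Sigma'=\sum_{w\notin U+v}\alpha_{vw}\pi_w^{U+v},\qquad\Sigma=\sum_{w\notin U+v}\alpha_{vw}m_w.$$
By the hypotheses, $|1/\pi_v^U-1-\Sigma'|\le\eta$ and $|1/m_v-1-\Sigma|\le\eta+j\tau$. Both sums lie in $[0,\Lambda]$, and they are within a factor $\mathrm e^{E_{j+1}}$ of each other.

The function $t\mapsto\log(1+\mathrm e^t)$ has slope at most $\Lambda/(1+\Lambda)$ when $\mathrm e^t\le\Lambda$. The logarithm is $1$-Lipschitz on $[1,\infty)$. Hence
$$E_j\le2\eta+j\tau+\frac\Lambda{1+\Lambda}E_{j+1}.$$
Iterating gives $E_1\le E$. Finally, use $|\pi-m|\le|\log(\pi/m)|$ for $\pi,m\in(0,1]$, together with $F(\{u,v\})=\pi_u^\emptyset\pi_v^{\{u\}}$. ∎

### B.3 The first stage

Let $\nu_w(H)$ be the probability that a matching drawn from $K(H,\cdot)$ covers $w$.

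**Lemma B.3.** If $H$ is near a tame graph $T$, then $\nu_w(H)=f(x_w)+o(1)$.

*Proof.* The set $S=V(M)$ satisfies (B.3) with $\alpha^U_{vw}=\lambda_{vw}(H)\mathbf 1\{vw\notin H\}$. Take
$$\alpha_{vw}=\frac{\kappa_{vw}\psi(x_v)\psi(x_w)}{bn},\qquad m_v=\frac1{1+\psi(x_v)}=1-f(x_v).$$
By (B.2) and (T1), $\sum_w|\alpha^U_{vw}-\alpha_{vw}|=o(1)+O(d/n)=o(1)$. Since $\psi(x_w)m_w=f(x_w)$ and $f(1)=b$, (B.1) gives $\sum_w\alpha_{vw}m_w=\psi(x_v)+o(1)$. Apply Lemma B.2 with $\Lambda=O(1)$ and $\eta,\tau=o(1)$. ∎

For $e=uv\notin H$, let $\chi_w(H)=\log\psi(y_w(H+e))-\log\psi(y_w(H))$.

**Lemma B.4.** For every graph $H$ and every $e=uv\notin H$, we have $\sum_w|\chi_w(H)|=O(1/d)$. For every matching $M$ that shares no edge with $H+e$,
$$\frac{K(H+e,M)}{K(H,M)}=1+\sum_w\chi_w(H)\big(\mathbf 1\{w\in V(M)\}-\nu_w(H)\big)+o(1/d)=1+O(1/d).\tag{B.4}$$
If $H$ is also near a tame graph $T$, then $\sum_w|d\,\chi_w(H)-t_w|=o(1)$, where
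$$t_u=\kappa_e\frac{\psi'(x_u)}{\psi(x_u)}\omega(x_v),\qquad t_v=\kappa_e\frac{\psi'(x_v)}{\psi(x_v)}\omega(x_u),$$
$$t_w=\frac{\kappa_e}d\,\frac{\psi'(x_w)}{\psi(x_w)}\sum_{z\in\{u,v\}:\,wz\in T}\kappa_{wz}\,\omega'(x_z)\qquad(w\ne u,v).$$

*Proof.* Adding $e$ increases $y_u$ by exactly $\frac{\kappa_e}d\,\omega(x_v(H)+\kappa_e/d)$, and symmetrically for $y_v$. For $w\ne u,v$, it changes $y_w$ by
$$\frac1d\sum_{z\in\{u,v\}:\,wz\in H}\kappa_{wz}\big[\omega(x_z(H)+\kappa_e/d)-\omega(x_z(H))\big].$$
The bracket is $O(1/d)$. It vanishes unless $x_z(H)\le X+1$, in which case $z$ has at most $2(X+1)d$ neighbors. Since $\log\psi$ is Lipschitz, the first claim follows.

Adding $e$ to $H$ multiplies the unnormalized weight of $M$ by $\exp(\sum_{w\in V(M)}\chi_w)$. With $M'\sim K(H,\cdot)$, we therefore have
$$\frac{Z(H+e)}{Z(H)}=\mathbb E\Big[\mathbf 1\{e\notin M'\}\exp\Big(\sum_{w\in V(M')}\chi_w\Big)\Big]=1+\sum_w\chi_w\nu_w(H)+O(d^{-2}+n^{-1}).$$
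Here we used $\mathbb P[e\in M']\le\lambda_e(H)=O(1/n)$. Since $1/n=p/d=o(1/d)$, this proves (B.4).

For the last claim, apply Taylor's theorem and (B.2) to the increments above. The terms $w=u,v$ each contribute $o(1)$. Among the other vertices, $O(1)$ have different adjacency to $\{u,v\}$ in $H$ and in $T$, and each of these contributes $O(1/d)$. Each of the remaining $O(d)$ nonzero terms contributes $o(1/d)$. ∎

## C Analysis of the log-likelihood ratio

### C.1 Reduction to a single pair

**Proposition C.1.** Let $e=e_i$ have class $\ell$, and let $Y$ be a graph with $e\notin Y$.

1. For every such $Y$, we have $\mathbb P[e\in A^i\mid A^i-e=Y]=p+O(1/n)$.
2. If $Y\triangle T$ has maximum degree at most $2$ for some tame $T$, then
$$\mathbb P[e\in A^i\mid A^i-e=Y]=p+\frac{c-s_\ell+O(\beta s_\ell)+o(1)}n,$$
$$\mathbb P[e\text{ is available}\mid A^i-e=Y]\ge2\pi_0-O(\beta s_\ell)-o(1).$$

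*Proof of Theorem 2.5.* The implied constants in Proposition C.1 do not depend on $\beta$, $L$ or $s_*$, and $s_\ell\le1$. We may therefore fix $\beta$ so that both $O(\beta s_\ell)$ terms are at most $\min(s_\ell/4,\pi_0/2)$ in absolute value. Then fix $L$ and $s_*$ as in Section 3.1. Every $s_\ell$ is now a positive constant.

Let $B_i=\mathbb P[H\text{ is not tame}\mid\mathcal F_i]$. If $H$ is tame, then $Y=A^i-e_i$ satisfies the hypothesis of part 2 with $T=H$. Also, $\mathcal F_i$ is contained in the $\sigma$-field generated by $A^i-e_i$. We average Proposition C.1 given $\mathcal F_i$, using part 1 whenever part 2 does not apply. On the event $B_i\le\xi$, and for large $n$, this gives
$$\frac{s_\ell}{2n}\le q-\mathbb P[e_i\in A^i\mid\mathcal F_i]\le\frac{2s_\ell}n,\qquad\mathbb P[e_i\text{ is available}\mid\mathcal F_i]\ge\pi_0.$$
On this event, (3.4) lies in the permitted interval and so equals $r_i$. Consequently,
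$$\mathbb P[e_i\in A\mid\mathcal F_i]=\mathbb P[e_i\in A^i\mid\mathcal F_i]+r_i\,\mathbb P[e_i\text{ is available}\mid\mathcal F_i]=q.$$

Each $B_i$ is a function of $A$. Let $\mathcal E$ be the set of graphs for which $B_i\le\xi$ for all $i$. By the chain rule, $\mathcal P(A)=\mathcal Q(A)$ for every $A\in\mathcal E$. The sequence $(B_i)$ is a nonnegative martingale, so Doob's maximal inequality and Lemma B.1 give
$$\mathcal Q(\mathcal E^c)=\mathcal P(\mathcal E^c)\le\xi^{-1}\mathrm e^{-2\delta d}\le \mathrm e^{-\delta d}.\qquad∎$$

It remains to prove Proposition C.1. Fix $i$, $e=e_i=uv$, $\ell$ and $Y$. Put $\sigma=\beta s_\ell\le1$, and write $\approx$ for equality up to an additive error $O(\sigma)+o(1)$.

### C.2 The posterior

The graph $Y$ determines the numbers $r_j$ for $j<i$, and $Y+e$ determines the same numbers. Write $r_{e_j}=r_j$ for $j<i$, and set $r_{e'}=0$ for all other pairs $e'$.

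Let $\Omega(Y)$ be the set of pairs $(M,R)$ of disjoint subsets of $Y$ such that $M\cup R$ is a matching and $R\subset\{e_j:j<i\}$. For such a pair, write $H=Y\setminus(M\cup R)$ and $S=V(M\cup R)$. Let $\bar p=p/(1-p)$. The probability that the construction produces this $H$, this $M$, and $R_i=R$ equals $(1-p)^{\binom n2}$ times
$$W_Y(M,R)=\bar p^{\,|H|}\,K(H,M)\,D(M,R)\prod_{e'\in R}r_{e'}.\tag{C.1}$$
The factor $D(M,R)$ accounts for the pairs that were available but not added. It is the product of $1-r_j$ over those $j<i$ for which $e_j\notin Y$ and neither endpoint of $e_j$ is covered by $M\cup(R\cap\{e_1,\dots,e_{j-1}\})$.

The same formula, with the same definition of $D$, holds for $Y+e$. Let $\mathbb P_Y$ be the probability measure on $\Omega(Y)$ proportional to $W_Y$. It is the law of $(M,R_i)$ given $A^i=Y$.

Every pair before $e$ has class at most $\ell$, and $s_{\ell'}\le\beta s_\ell$ for $\ell'<\ell$. Since $1/L\le\beta$, every vertex $z$ satisfies
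$$\sum_wr_{zw}\le\frac2{\pi_0n}\Big[\Big(\frac nL+2\Big)s_\ell+n\beta s_\ell\Big]=O(\sigma).$$
Adding an edge to $M$ or to $R$ only deletes from $D$ some factors indexed by pairs that meet this edge. Hence, for every $Y$,
$$\text{adding one edge to $M$ or to $R$ multiplies $D$ by $1+O(\sigma)$.}\tag{C.2}$$

**Lemma C.2.** Let $Y$ and $T$ be as in part 2 of Proposition C.1, and put $m_w=1/(1+x_w\psi(x_w))$. Then
$$\mathbb P_Y[w\in V(M)]\approx g(x_w)\ \text{ for all }w,\qquad\mathbb P_Y[u,v\notin S]\approx m_um_v.$$

*Proof.* By (T1) and (T2), every vertex $z$ satisfies
$$\sum_{w:\,zw\in Y}\frac{r_{zw}}{\bar p}\le\frac2{\pi_0d}\big[(\beta d+2)s_\ell+(X_0d+2)\beta s_\ell\big]=O(\sigma).\tag{C.3}$$
Put
$$\alpha_{zw}=\mathbf 1\{zw\in Y\}\,\frac{\kappa_{zw}\psi(x_z)\psi(x_w)}{bd}.$$
Suppose that $zw\in Y$ and that $(M,R)$ covers neither $z$ nor $w$. Then $zw\in H$, and $H-zw$ is near $T$ because it is $Y$ minus a matching. Also,
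$$K(H-zw,M+zw)=\lambda_{zw}(H-zw)\,K(H-zw,M).$$
Combining this with (C.1), (B.2), (B.4) and (C.2), we obtain
$$W_Y(M+zw,R)=\alpha_{zw}\big(1+O(\sigma)+o(1)\big)W_Y(M,R),\tag{C.4}$$
$$W_Y(M,R+zw)=O(r_{zw}/\bar p)\,W_Y(M,R).\tag{C.5}$$
In (C.5), the left side is read as zero if $zw$ does not precede $e$.

Let $F(U)=\mathbb P_Y[S\cap U=\emptyset]$, and let $z\notin U$. A configuration that avoids $U$ either avoids $z$, or arises in exactly one way by adding an edge $zw$ to $M$ or to $R$ in a configuration that avoids $U+z+w$. Summing (C.4) and (C.5) over the latter configurations shows that (B.3) holds. By (C.3), its coefficients satisfy
$$\sum_{w\notin U+z}|\alpha^U_{zw}-\alpha_{zw}|\approx0.$$
Since $\psi(x_w)m_w=b\rho(x_w)$ and $\rho(1)=1$, (B.1) gives $\sum_w\alpha_{zw}m_w=x_z\psi(x_z)+o(1)$. Lemma B.2 therefore applies with $\Lambda=O(1)$, $\tau=O(1/d)$ and $\eta=O(\sigma)+o(1)$.

It yields the second claim, and also $\mathbb P_Y[w\in S]\approx1-m_w=g(x_w)$. Finally, (C.5) and (C.3) give $\mathbb P_Y[w\in V(R)]=O(\sigma)$, which proves the first claim. ∎

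### C.3 Proof of Proposition C.1

The set $\Omega(Y+e)$ has two kinds of elements. Those in which $e$ is an ambient edge are the pairs $(M,R)\in\Omega(Y)$. Those in which $e$ is planted are the pairs $(M+e,R)$ with $(M,R)\in\Omega(Y)$ and $u,v\notin S$. By (C.1),
$$\frac{\mathbb P[A^i=Y+e]}{\mathbb P[A^i=Y]}=\bar p\;\mathbb E_Y\Big[\frac{K(H+e,M)}{K(H,M)}\Big]+\mathbb E_Y\Big[\mathbf 1\{u,v\notin S\}\,\lambda_e(H)\,\frac{D(M+e,R)}{D(M,R)}\Big].\tag{C.6}$$
Write the right side as $\bar p+\gamma/n$. By (B.4), (C.2) and $\lambda_e(H)=O(1/n)$, we have $\gamma=O(1)$ for every $Y$. Since $p\to0$,
$$\mathbb P[e\in A^i\mid A^i-e=Y]=\frac{\bar p+\gamma/n}{1+\bar p+\gamma/n}=p+\frac{\gamma+o(1)}n.$$
This proves part 1.

Now assume the hypothesis of part 2. Every $H$ that occurs in (C.6) is near $T$. By (B.2), (C.2) and Lemma C.2, the second expectation contributes to $\gamma$ an amount
$$\approx\frac{\kappa_e}b\,\psi(x_u)\psi(x_v)\,m_um_v=\kappa_e\,b\,\rho(x_u)\rho(x_v).$$

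For the first expectation, use (B.4) and $n\bar p=(1+o(1))d$. By Lemmas B.3 and B.4, we may replace $d\,\chi_w(H)$ by $t_w$ and $\nu_w(H)$ by $f(x_w)$, at a total cost of $o(1)$. The numbers $t_w$ are not random, and $\sum_w|t_w|=O(1)$. By Lemma C.2, the contribution to $\gamma$ is
$$\approx\sum_wt_w\big(g(x_w)-f(x_w)\big).$$
For $w\ne u,v$, we have $t_w=O(1/d)$, and $t_w=0$ unless $w$ is a neighbor of $u$ or $v$ in $T$. By (T3) and $g(1)=f(1)$, all but $2\xi d$ of these $O(d)$ vertices satisfy $g(x_w)-f(x_w)=O(\xi)$. Their total contribution is therefore $O(\xi)=o(1)$.

Only the terms $w=u$ and $w=v$ remain. Together with the second expectation, they form $\kappa_e$ times the left side of the identity in Lemma 4.1. Hence
$$\gamma\approx\kappa_eb=c-s_\ell.$$

Finally, $e$ is available exactly when $e\notin A^i$ and $u,v\notin S$. By part 1 and Lemma C.2, this event has conditional probability
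$$(1-o(1))\,\mathbb P_Y[u,v\notin S]\approx m_um_v\ge2\pi_0.\qquad∎$$

## D Proofs for the couplings

*Proof of Corollary 2.6.* For part 1, let $p_j=p+j(q-p)/k$ for $0\le j\le k$. Theorem 2.5 applies to each pair $(p_{j-1},p_j)$. Followed by a maximal coupling, it couples $G(n,p_{j-1})$ and $G(n,p_j)$ so that the second is the first plus a matching with probability $1-o(1)$. Compose these $k$ couplings.

For part 2, a coupling defines a rule of degree $k$: plant $G\setminus H$ on the event in question, and plant nothing otherwise. On that event $A=G$, so the error of every test is at least its probability. If $a<\infty$, apply Theorem 2.4. If $a=\infty$, then $c>k$, while $|G|-|H|=(c/2+o_{\mathbb P}(1))n$ by Chebyshev's inequality. This exceeds $kn/2$ with probability $1-o(1)$. ∎

*Proof of Corollary 2.7.* Draw $m$ from the law of $|\Gamma|$, independently of everything else. Choose $\varepsilon_n\to0$ with $\varepsilon_n\gg\sqrt p$ and $\mathbb P[|2m/n-c|>\varepsilon_n]\to0$. Apply the rule of Section 3 with $q=p+(c-2\varepsilon_n)/n$. It gives a matching $\Gamma'$ that shares no edge with $H$. By Theorem 2.5 and the concentration of edge counts,
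$$2|\Gamma'|/n=c-2\varepsilon_n+O_{\mathbb P}(\sqrt p).$$
Thus $|\Gamma'|\le m\le(1+c)n/4$ with probability $1-o(1)$.

With probability at least $1-2^n(1-p)^{\Omega(n^2)}=1-o(1)$, every set of at least $(1-c)n/2$ vertices spans an edge of $H$. On these events, extend $\Gamma'$ greedily by edges of $H$ to a matching of size $m$. This does not change its union with $H$. Otherwise, replace $\Gamma'$ by any matching of size $m$.

Finally, apply one uniform permutation of $[n]$ to both graphs. The matching is now uniform given its size, so it has the law of $\Gamma$. The laws $G(n,p)$ and $G(n,q)$ are invariant under relabeling, and the claim follows. ∎

## E Proofs for planted perfect matching

*Proof of Theorem 2.8.* Let $z=\sqrt{2\log(n/d^2)}$, so that $1\ll z\ll\sqrt d$. The hypothesis reads $1-c_n\le(1-\varepsilon)z/(2\sqrt d)$. Take $j=\lceil d+(1-\varepsilon/2)z\sqrt d\,\rceil$ and $y=j/d$.

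For large $n$, there are at least $\sqrt d$ integers $i$ in $[j,\,d+z\sqrt d]$. Each satisfies $dI(i/d)\le z^2/2$, because $I(x)\le(x-1)^2/2$ for $x\ge1$. By Lemma A.2, $n_0=\Omega(n\mathrm e^{-z^2/2})=\Omega(d^2)$. Moreover,
$$h(y)=(y-1)\Big(c_n-1+(1+o(1))\frac{y-1}2\Big)=\Omega(z^2/d).$$
Since $z\to\infty$, Lemma A.2 gives $n_1\ge(1+\Omega(z^2/d))n_0$. By Lemma A.1, the error is $O(z^{-4})=o(1)$. ∎

*Proof of Theorem 2.9.* Let $G\sim G(n,p')$ with $p'\in\{p,q\}$. Let $\check K_2=\sum_e(G_e-p')$. Let $\check P_2$ be the sum of $(G_e-p')(G_{e'}-p')$ over unordered pairs of adjacent edges $e,e'$ of $K_n$. Expanding the squares gives
$$\mathsf V(G)=2\check P_2+2\sum_e(G_e-p')^2-\frac4n\check K_2^2=2\check P_2+n(n-1)p'(1-p')+o_{\mathbb P}(n).$$
The signed wedge count has mean zero and variance $3\binom n3p'^2(1-p')^2\sim\theta^2n^2/2$. After standardization, it converges in law to $\mathcal N(0,1)$ when $p'\sqrt n\to\theta$ ([Jan94b, Theorem 1]; see also [WM25, Lemma B.2]). Hence
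$$\frac{\mathsf V(G)-n(n-1)p'(1-p')}n\overset d\longrightarrow\mathcal N(0,2\theta^2).\tag{E.1}$$

Under planting, $\deg_Av=\deg_Hv+1-\mathbf 1\{v\in U\}$, where $U$ is the set of vertices not covered by $\Gamma\setminus H$. Adding one to all degrees leaves $\mathsf V$ unchanged. By the Chernoff bound for the degrees of $H$,
$$|\mathsf V(A)-\mathsf V(H)|\le2|U|\max_v\big|\deg_Hv-2|H|/n\big|+|U|=O_{\mathbb P}\big(n^{2/3}n^{1/4}\sqrt{\log n}\big)=o_{\mathbb P}(n).$$
So $\mathsf V(A)$ satisfies (E.1) with $p'=p$ under $\mathcal P$, and with $p'=q$ under $\mathcal Q$. The two centerings differ by $(1+o(1))n$, and the threshold of $\varphi'$ is asymptotically midway between them. Each of the two error probabilities therefore tends to $\Phi(-1/(2\sqrt2\,\theta))$. ∎
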